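\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\fb}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Conditional Correctness in List Decoding of Random Codes:\\ How One Maximal Term Yields the Decision Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a list decoder ranks noise sequences by likelihood, the ranks at which it meets codewords indicate how far its first output can be trusted. Struss, M\'edard and Duffy showed that the posterior probability of this output being correct tends exponentially to one or to zero according to whether a decision function of the first, second and last ranks is positive or negative. Their theorem concerns a uniformly random binary codebook, a fixed list size, and ranks whose growth rates are below the Hartley entropy rate of the additive noise. It assumes that the exponent of the guesswork moments is given by the R\'enyi entropy rate and is continuously differentiable at orders above $-1$. Their proof rests on the large deviations principle for guesswork.

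We prove the theorem under the same hypotheses without using any result from large deviations theory. One lemma finds the decay rate of a non-increasing sequence $a(i)$ by locating the largest term of $i^t a(i)$. Applied to the ranked noise probabilities and then to their tail sums, it gives both exponents in the decision function. The known rank thresholds for list sizes one and two follow from the same formulas.
\end{abstract}

\begin{IEEEkeywords}
List decoding, soft output, GRAND, guesswork, Tauberian theorems.
\end{IEEEkeywords}

\section{Introduction}

Suppose that a word $X^n$, drawn uniformly from a codebook of $2^k$ words in $\fb_2^n$, is received as $Y^n=X^n+N^n$, where the noise $N^n$ is independent of the codebook and the message. Guessing Random Additive Noise Decoding (GRAND) \cite{DLM} numbers the noise sequences by a bijection $G\colon\fb_2^n\to\{1,\dots,2^n\}$ and subtracts them from $Y^n$ in that order. The first $L$ codewords it meets form a list $\widehat C^{n,1},\dots,\widehat C^{n,L}$, and they appear at ranks $Q_1<\dots<Q_L$.

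The receiver sees these ranks, so its confidence in the first entry can be measured by the soft output
\begin{equation}\label{eq:S}
S_n\coloneqq P(X^n=\widehat C^{n,1}\mid Q_1=q_1,\dots,Q_L=q_L).
\end{equation}
Struss, M\'edard and Duffy \cite[Proposition~2]{SMD} determined its asymptotics for a uniformly random codebook of rate $R\in(0,1)$ and a fixed $L$. They assume that $G$ orders the noise by decreasing likelihood and that the moments of $G(N^n)$ satisfy a regularity condition, Assumption~\ref{as:moments} below. Let $q_j=2^{\lfloor ny_j\rfloor}$, where $0\le y_1<\dots<y_L<H_0$ and $H_0$ is the Hartley entropy rate, and let $I^N$ be the Legendre--Fenchel transform of the moment exponent. Their decision function is
\[
\Delta=\min\Big\{y_2+I^N(y_2),\ 1-R+\inf_{x\ge y_L}I^N(x)\Big\}-\big(y_1+I^N(y_1)\big),
\]
with the first entry of the minimum omitted if $L=1$. The theorem says that $1-S_n=2^{-n\Delta+o(n)}$ if $\Delta>0$, and $S_n=2^{n\Delta+o(n)}$ if $\Delta<0$.

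An exact formula for $S_n$ reduces the theorem to finding two exponents: that of $P(G(N^n)=q)$ and that of $P(G(N^n)>q)$. In \cite{SMD}, which has the only earlier proof that we know of, both come from the large deviations principle (LDP) of Christiansen and Duffy \cite[Theorem~3]{CD}. The proof of that LDP has three parts. Baldi's form of the G\"artner--Ellis theorem covers the region where $I^N$ is strictly convex, a second argument covers its initial linear piece, and a third covers the case in which $I^N$ is infinite beyond that piece. The LDP is then localized to single ranks \cite[Corollary~4]{CD}, and the finiteness and continuity of $I^N$ are established in order to obtain the tail \cite[Lemmas~3 and~5]{SMD}.

Here we replace that chain by one short lemma. Both probabilities are non-increasing functions of $q$. For a non-increasing sequence $a(i)$ of length $2^n$, the sum $\sum_i i^{t-1}a(i)$ is within a factor $O(n)$ of $\max_i i^ta(i)$. The moments of $G(N^n)$ therefore give the size of this maximum, and differentiating in $t$ gives its location. The maximum bounds every term of the sequence from above, and the term attaining it bounds every earlier term from below. The two bounds meet when $t$ is chosen suitably. No change of measure is involved, and the three regimes above need not be distinguished.

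Section~\ref{sec:background} describes related work and the origins of the ideas we use. Section~\ref{sec:exact} derives the exact formula for $S_n$ by a single count. Section~\ref{sec:shannon} proves the lemma and the main result, Proposition~\ref{prop:main}, and then deduces the thresholds for $L=1$ and $L=2$. Section~\ref{sec:conclusion} concludes. Propositions and corollaries carry the numbers of their counterparts in \cite{SMD}.

\section{Background}\label{sec:background}

The use of a list to estimate the probability of correct decoding goes back to Forney \cite{Forney}. Soft-output GRAND \cite{Galligan,Yuan} adds a term for the codewords that have not yet been found. Razeghi obtained an exact correctness probability for the first codeword found under a random occupancy model \cite[Theorem~C.3]{Raz1}, and identified the added term as a conditional mean \cite{Raz2}. The exact list formula that we need is \cite[Proposition~1]{SMD}. Our proof of it reorganizes the count made there: keeping the transmitted word in the random set of ranks removes the separate enumerations according to its position.

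The random variable $G(N^n)$ is Massey's guesswork \cite{Massey}. Arikan \cite{Arikan} related its moments to R\'enyi entropy, and this relation was extended to sources with memory in \cite{MS,PS}. For i.i.d.\ sources, its tail exponents can be found by tilting \cite{Beirami} or by the short type-counting argument of Girish, Motter and Telatar \cite{GMT}. Those arguments use the product structure of the source, which Assumption~\ref{as:moments} does not provide.

Lemma~\ref{lem:max} below is a Tauberian statement of exponential type, cf.\ \cite{Nagai,KK}, and its consequence for tails is a version of the Plachky--Steinebach theorem \cite{Plachky,Comman}. Its ingredients are familiar. The harmonic sum bound appears in \cite{Arikan} and \cite[Lemma~1]{CD}. The identification of a maximizer with a slope is the usual argument for convergence of derivatives of convex functions \cite[Sections~24--25]{Rock}, and is also used in \cite[Lemma~6]{Comman}. Comparison with a later rank is how \cite{CD} treats the linear piece of $I^N$. Our choice of $t$ is the optimality condition for a logarithmic barrier \cite[Chapter~11]{BV}. What we add is a way of combining these steps that handles all ranks in question, and both exponents, at once. None of the results cited in this section is used in our proofs.

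\section{Soft Output for List Decoding}\label{sec:exact}

Write $[m]=\{1,\dots,m\}$ and take logarithms to base $2$, with $\log0=-\infty$. The codebook $\mathcal C_n=(C^{n,1},\dots,C^{n,2^k})$ consists of $2^k$ uniform draws from $\fb_2^n$ without replacement. The message $W$ is uniform on $[2^k]$, the variables $\mathcal C_n$, $W$ and $N^n$ are independent, and $X^n=C^{n,W}$. In this section $G\colon\fb_2^n\to[2^n]$ is an arbitrary bijection. For $i\in[2^n]$ put
\[
p_n(i)\coloneqq P(G(N^n)=i),\qquad T_n(i)\coloneqq P(G(N^n)\ge i).
\]

\begin{definition}
Let $Q_1<\dots<Q_{2^k}$ be the elements of $A\coloneqq\{G(Y^n-c): c\in\mathcal C_n\}$. The $j$-th list entry is $\widehat C^{n,j}\coloneqq Y^n-G^{-1}(Q_j)$.
\end{definition}

Thus $\widehat C^{n,j}=X^n$ exactly when $G(N^n)=Q_j$.

\begin{proposition}\label{prop:exact}
Let $1\le L<2^k$, and let $1\le q_1<\dots<q_L\le 2^n-2^k+L$ be integers. Put
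\[
\mathcal E\coloneqq\{Q_1=q_1,\dots,Q_L=q_L\},\qquad
\rho\coloneqq\frac{2^k-L}{2^n-q_L},\qquad
\kappa\coloneqq\binom{2^n-q_L}{2^k-L}\Big/\binom{2^n-1}{2^k-1}>0.
\]
Then $P(\mathcal E)=\kappa\big(\sum_{l=1}^Lp_n(q_l)+\rho\,T_n(q_L+1)\big)$. If this is positive, then for $j\in[L]$
\begin{equation}\label{eq:exact}
P(X^n=\widehat C^{n,j}\mid\mathcal E)=\frac{p_n(q_j)}{\sum_{l=1}^Lp_n(q_l)+\rho\,T_n(q_L+1)}.
\end{equation}
\end{proposition}

\begin{proof}
Given $W$, $X^n$ and $N^n$, the other codewords form a uniform $(2^k-1)$-subset of $\fb_2^n\setminus\{X^n\}$, and $c\mapsto G(Y^n-c)$ is a bijection that takes $X^n$ to $G(N^n)$. Hence, for every $2^k$-subset $B$ of $[2^n]$,
\[
P(G(N^n)=i,\ A=B)=p_n(i)\,\mathbf 1\{i\in B\}\Big/\binom{2^n-1}{2^k-1}.
\]
The event $\mathcal E$ says that $A$ consists of $q_1,\dots,q_L$ and of $2^k-L$ ranks above $q_L$. Among the $\binom{2^n-q_L}{2^k-L}$ such sets, the fraction $f_i$ that contain $i$ is $1$ if $i\in\{q_1,\dots,q_L\}$, is $\rho$ if $i>q_L$, and is $0$ otherwise. Summing over these sets gives $P(G(N^n)=i,\ \mathcal E)=\kappa f_i\,p_n(i)$. The sum over $i$ is $P(\mathcal E)$, and dividing the term $i=q_j$ by this sum gives eq.~\eqref{eq:exact}.
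\end{proof}

\section{Shannon Theory}\label{sec:shannon}

For $\beta>0$, $\beta\ne1$, the R\'enyi entropy rate of the noise is
\[
H_\beta\coloneqq\lim_{n\to\infty}\frac{1}{n(1-\beta)}\log\sum_{i=1}^{2^n}p_n(i)^\beta,
\]
and $H=H_1$ is its Shannon entropy rate. These rates lie in $[0,1]$ and are non-increasing in $\beta$. Their limits as $\beta\to0$ and $\beta\to\infty$ are denoted by $H_0$ and $H_{\min}$. The two assumptions of \cite{SMD} are in force throughout this section.

\begin{assumption}\label{as:order}
The ranking is by likelihood: $p_n(1)\ge p_n(2)\ge\dots\ge p_n(2^n)$.
\end{assumption}

\begin{assumption}\label{as:moments}
The rates above exist, and
\[
\Lambda(\alpha)\coloneqq\lim_{n\to\infty}\frac1n\log\E\big[G(N^n)^\alpha\big]=
\begin{cases}\alpha H_{1/(1+\alpha)},&\alpha>-1,\\ -H_{\min},&\alpha\le-1.\end{cases}
\]
The function $\Lambda$ is continuously differentiable on $(-1,\infty)$.
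\end{assumption}

Note that $\Lambda(0)=0$, that $\Lambda(\alpha)/\alpha\to H_0$ as $\alpha\to\infty$, and that $\Lambda$ is convex by H\"older's inequality. For $y\ge0$ define
\[
I^N(y)\coloneqq\sup_{\alpha\in\mathbb R}\{\alpha y-\Lambda(\alpha)\},\qquad
J(y)\coloneqq y+I^N(y),\qquad K(y)\coloneqq\inf_{x\ge y}I^N(x).
\]

\subsection*{Results}

For $t>0$ and $m\in\mathbb N$, the sum $\sum_{i\le m}i^{t-1}$ lies between $m\cdot m^{t-1}$ and $\int_0^mx^{t-1}\,dx$, because $x^{t-1}$ is monotone. That is,
\begin{equation}\label{eq:power}
\min\{1,1/t\}\,m^t\le\sum_{i=1}^mi^{t-1}\le\max\{1,1/t\}\,m^t.
\end{equation}
The next lemma takes the place of the LDP.

\begin{lemma}[Maximal term]\label{lem:max}
For each $n$ let $a_n\colon[2^n]\to[0,\infty)$ be non-increasing. Suppose that
\[
\psi(t)\coloneqq\lim_{n\to\infty}\frac1n\log\sum_{i=1}^{2^n}i^{t-1}a_n(i)
\]
exists, is finite and is continuously differentiable for $t>0$. Let $q_n\in[2^n]$ satisfy $\frac1n\log q_n\to y$, where $y<\liminf_{t\to\infty}\psi(t)/t$. Then
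\[
\lim_{n\to\infty}-\frac1n\log a_n(q_n)=\psi^*(y)\coloneqq\sup_{t>0}\{ty-\psi(t)\},
\]
and this number is finite.
\end{lemma}

\begin{proof}
For $t>0$ let $M_n(t)\coloneqq\max_ii^ta_n(i)$, and let $i_n=i_n(t)$ attain the maximum. Then
\[
\min\{1,1/t\}\,M_n(t)\le\sum_{i=1}^{2^n}i^{t-1}a_n(i)\le(n+1)M_n(t).
\]
For the first inequality, keep the terms $i\le i_n$, in which $a_n(i)\ge a_n(i_n)$, and use eq.~\eqref{eq:power}. For the second, use $\sum_{i\le2^n}1/i\le n+1$. Hence $\frac1n\log M_n(t)\to\psi(t)$. Since $a_n(q_n)\le q_n^{-t}M_n(t)$ for every $t>0$,
\begin{equation}\label{eq:easy}
\liminf_{n\to\infty}-\frac1n\log a_n(q_n)\ge\psi^*(y).
\end{equation}

Next we locate $i_n$. For all $s>0$ we have $M_n(s)\ge i_n^sa_n(i_n)=i_n^{s-t}M_n(t)$. Every limit point $x\in[0,1]$ of $\frac1n\log i_n$ therefore satisfies
\begin{equation}\label{eq:tangent}
\psi(s)\ge\psi(t)+(s-t)x\qquad\text{for all }s>0.
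\end{equation}
Letting $s$ approach $t$ from either side forces $x=\psi'(t)$. Thus
\begin{equation}\label{eq:locate}
\frac1n\log i_n\to\psi'(t)\in[0,1]\qquad\text{and}\qquad-\frac1n\log a_n(i_n)\to t\psi'(t)-\psi(t).
\end{equation}

Finally we choose $t$. The continuous function $t\mapsto t(\psi'(t)-y)$ tends to $0$ as $t\to0$, because $\psi'$ is bounded. It tends to $\infty$ as $t\to\infty$, because eq.~\eqref{eq:tangent} gives $\psi'(t)\ge(\psi(t)-\psi(1))/(t-1)$ for $t>1$, and the lower limit of this ratio exceeds $y$. So for each $\epsilon>0$ there is a $t>0$ with
\[
t(\psi'(t)-y)=\epsilon.
\]
For this $t$ we have $\psi'(t)>y$. By eq.~\eqref{eq:locate}, $i_n>q_n$ for large $n$, and so $a_n(q_n)\ge a_n(i_n)$. Consequently
\[
\limsup_{n\to\infty}-\frac1n\log a_n(q_n)\le t\psi'(t)-\psi(t)=ty-\psi(t)+\epsilon\le\psi^*(y)+\epsilon.
\]
The first of these inequalities and eq.~\eqref{eq:easy} show that $\psi^*(y)$ is finite. Letting $\epsilon\to0$ gives the limit.
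\end{proof}

We apply the lemma to the two sequences that occur in eq.~\eqref{eq:exact}.

\begin{lemma}\label{lem:exponents}
If $q_n\in[2^n]$ and $\frac1n\log q_n\to y\in[0,H_0)$, then $J(y)$ and $K(y)$ are finite, and
\[
-\frac1n\log p_n(q_n)\to J(y),\qquad-\frac1n\log T_n(q_n)\to K(y).
\]
\end{lemma}

\begin{proof}
Both $p_n$ and $T_n$ are non-increasing, and
\[
\sum_ii^{t-1}p_n(i)=\E\big[G(N^n)^{t-1}\big],\qquad
\sum_ii^{t-1}T_n(i)=\E\Big[\sum_{i\le G(N^n)}i^{t-1}\Big].
\]
So $\psi(t)=\Lambda(t-1)$ for $p_n$ and, by eq.~\eqref{eq:power}, $\psi(t)=\Lambda(t)$ for $T_n$. In both cases $\psi(t)/t\to H_0>y$, and Lemma~\ref{lem:max} applies. It remains to check that, for every $y\ge0$,
\begin{equation}\label{eq:JK}
J(y)=\sup_{t>0}\{ty-\Lambda(t-1)\},\qquad K(y)=\sup_{t>0}\{ty-\Lambda(t)\}.
\end{equation}

For $\alpha\le-1$ we have $\alpha y-\Lambda(\alpha)\le H_{\min}-y$, which is the limit of $\alpha y-\Lambda(\alpha)$ as $\alpha\searrow-1$. The supremum defining $I^N(y)$ may thus be restricted to $\alpha>-1$, and $t=\alpha+1$ gives the first identity.

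Call the second supremum $\sigma$. Letting $t\to0$ shows that $\sigma\ge0$, and clearly $I^N(x)\ge\sigma$ for all $x\ge y$. We exhibit an $x\ge y$ with equality. By convexity, $\Lambda(\alpha)\ge\alpha\Lambda'(0)$ for all $\alpha$. If $y\le\Lambda'(0)$, take $x=\Lambda'(0)$, for which $I^N(x)=0$. If $y\ge\Lambda'(0)$, take $x=y$: the terms with $\alpha\le0$ in $I^N(y)$ are non-positive, so $I^N(y)=\sigma$.
\end{proof}

We can now prove the main result. The statement in \cite{SMD} is the case $q_j=2^{\lfloor ny_j\rfloor}$ with $y_1<\dots<y_L$.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:order} and~\ref{as:moments} hold. Fix $L\ge1$ and $R\in(0,1)$, and let $k=\lfloor nR\rfloor$. For large $n$, let $q_1<\dots<q_L$ be ranks, depending on $n$, with $\frac1n\log q_j\to y_j\in[0,H_0)$. Define
\[
\Delta=\Delta(y_1,\dots,y_L)\coloneqq
\begin{cases}
1-R+K(y_1)-J(y_1),&L=1,\\
\min\{J(y_2),\,1-R+K(y_L)\}-J(y_1),&L\ge2.
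\end{cases}
\]
Then the soft output $S_n$ of eq.~\eqref{eq:S} is defined for large $n$, and
\begin{equation}\label{eq:odds}
\lim_{n\to\infty}\frac1n\log\frac{S_n}{1-S_n}=\Delta.
\end{equation}
If $\Delta>0$, then $S_n\to1$ and $\frac1n\log(1-S_n)\to-\Delta$. If $\Delta<0$, then $S_n\to0$ and $\frac1n\log S_n\to\Delta$.
\end{proposition}

\begin{proof}
Since $0<R<1$ and $y_L<H_0\le1$, we have $L<2^k$ and $q_L\le2^n-2^k$ for large $n$, and $\frac1n\log\rho\to R-1$. By Lemma~\ref{lem:exponents}, $p_n(q_1)>0$ for large $n$. Proposition~\ref{prop:exact} then shows that $S_n$ is defined and that
\[
\frac{1-S_n}{S_n}=\frac{\sum_{j=2}^Lp_n(q_j)+\rho\,T_n(q_L+1)}{p_n(q_1)}.
\]
The sum over $j$ is empty if $L=1$, and otherwise lies between $p_n(q_2)$ and $Lp_n(q_2)$. By Lemma~\ref{lem:exponents},
\[
p_n(q_j)=2^{-nJ(y_j)+o(n)},\qquad\rho\,T_n(q_L+1)=2^{-n(1-R+K(y_L))+o(n)}.
\]
A sum of two positive numbers is within a factor $2$ of the larger one, so eq.~\eqref{eq:odds} follows. If $\Delta>0$, it forces $S_n\to1$, and the numerator in eq.~\eqref{eq:odds} can be dropped. If $\Delta<0$, it forces $S_n\to0$, and the denominator can be dropped.
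\end{proof}

\subsection*{Thresholds}

The proof of the main result is complete. We now show that its corollaries in \cite{SMD} need no large deviations theory either, since the shapes of $J$ and $K$ can be read from eq.~\eqref{eq:JK}.

The Shannon entropy of $N^n$ lies between its R\'enyi entropies of orders below and above $1$. Since $H_{1/(1+\alpha)}=\Lambda(\alpha)/\alpha$ tends to $\Lambda'(0)$ as $\alpha\to0$ from either side, we have $\Lambda'(0)=H$. The last paragraph of the proof of Lemma~\ref{lem:exponents} thus gives $I^N(H)=0$, and $K(y)=I^N(y)$ for $y\ge H$. Put $\gamma\coloneqq\lim_{\alpha\searrow-1}\Lambda'(\alpha)$, so that $0\le\gamma\le H\le H_0$.

\begin{lemma}\label{lem:shape}
Let $H_0>0$. The functions $J$ and $K$ are continuous on $[0,H_0)$ and tend to their possibly infinite values at $H_0$ as $y\nearrow H_0$. The function $J$ equals $H_{\min}$ on $[0,\gamma]$ and is strictly increasing on $[\gamma,H_0)$. The function $K$ vanishes on $[0,H]$ and is strictly increasing on $[H,H_0)$.
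\end{lemma}

\begin{proof}
By eq.~\eqref{eq:JK}, each function has the form $\psi^*$ with $\psi$ convex. As a supremum of increasing affine functions, $\psi^*$ is convex, non-decreasing and left-continuous on $\mathbb R$. By Lemma~\ref{lem:exponents} and monotonicity it is finite on $(-\infty,H_0)$, and hence continuous there. The identity
\[
ty-\psi(t)=-\psi(0^+)+\int_0^t\big(y-\psi'(s)\big)\,ds
\]
shows that $\psi^*(y)$ equals $-\psi(0^+)$ for $y\le\psi'(0^+)$ and is larger otherwise. To the right of its last minimizer, a convex function is strictly increasing as long as it is finite. The pair $(-\psi(0^+),\psi'(0^+))$ is $(H_{\min},\gamma)$ for $J$ and $(0,H)$ for $K$.
\end{proof}

The following corollaries are in the setting of Proposition~\ref{prop:main}, with $y_1<\dots<y_L$.

\begin{corollary}\label{cor:sign}
If $L\ge2$ and $y_2>\gamma$, then $\Delta$ has the same sign as $1-R+K(y_L)-J(y_1)$.
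\end{corollary}

\begin{proof}
Lemma~\ref{lem:shape} gives $J(y_2)-J(y_1)>0$.
\end{proof}

\begin{corollary}[Threshold for $L=1$]\label{cor:one}
Let $L=1$ and $H_{\min}<1-R<H_0$. Then $\Delta$ has a unique zero $y^*$ in $[0,H_0)$, and $y^*>\gamma$. We have $S_n\to1$ if $y_1<y^*$, and $S_n\to0$ if $y_1>y^*$. Moreover, $y^*=1-R$ if $R<1-H$, and $y^*<1-R$ if $R>1-H$.
\end{corollary}

\begin{proof}
We have $\Delta(y)=1-R-J(y)$ for $y\le H$, and $\Delta(y)=1-R-y$ for $y\ge H$. By Lemma~\ref{lem:shape}, $\Delta$ is continuous, equals $1-R-H_{\min}>0$ up to $\gamma$, and decreases strictly afterwards. As $y\nearrow H_0$ it tends to $1-R-H_0<0$, where for $H=H_0$ we use $J(H)=H$. This gives $y^*$ and the sign of $\Delta$ on either side of it.

If $1-R>H$, then $\Delta(1-R)=0$. If $1-R<H$, then $\Delta(1-R)=-I^N(1-R)$. This is negative, because $\alpha(1-R)-\Lambda(\alpha)$ vanishes at $\alpha=0$ with non-zero derivative.
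\end{proof}

\begin{corollary}[Rescue for $L=2$]\label{cor:two}
Let $L=2$ and $H_{\min}<1-R<H_0$. If $y_1<y^*$ and $y_2>\gamma$, then $S_n\to1$. Suppose further that $H<H_0$, and put
\[
\bar y\coloneqq\sup\{y\in[0,H_0):J(y)<1-R+I^N(H_0)\}.
\]
\begin{enumerate}
\item We have $\bar y>y^*$. For each $y_1\in(y^*,\bar y)$ there is a unique $u\in(y_1,H_0)$ with $\Delta(y_1,u)=0$, and $u>H$. If $y_2<u$, then $S_n\to0$, and if $y_2>u$, then $S_n\to1$.
\item If $I^N(H_0)=\infty$, then $\bar y=H_0$. Otherwise $\bar y<H_0$, and $S_n\to0$ whenever $y_1>\bar y$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $y_1<y^*$, then $J(y_1)<1-R+K(y_1)\le1-R+K(y_2)$, and Corollary~\ref{cor:sign} gives the first claim.

Now let $H<H_0$. By Lemma~\ref{lem:shape}, $K(y)<K(H_0)=I^N(H_0)$ for all $y\in[0,H_0)$. Hence $J(y^*)=1-R+K(y^*)<1-R+I^N(H_0)$, and $\bar y>y^*$ by continuity. For $y_1\in(y^*,\bar y)$,
\[
K(y_1)<J(y_1)-(1-R)<K(H_0).
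\]
By Lemma~\ref{lem:shape}, $K$ crosses the middle value at exactly one point $u$, which lies in $(\max\{y_1,H\},H_0)$. As $y_2>y^*>\gamma$, Corollary~\ref{cor:sign} proves part 1.

If $I^N(H_0)=\infty$, then $\bar y=H_0$, because $J$ is finite on $[0,H_0)$. Otherwise $J(y)\to H_0+I^N(H_0)>1-R+I^N(H_0)$ as $y\nearrow H_0$, so $\bar y<H_0$. For $y_1>\bar y$ we then have $J(y_1)\ge1-R+K(H_0)>1-R+K(y_2)$, and so $\Delta<0$.
\end{proof}

\begin{example}[Binary symmetric channel]
Let the crossover probability be $\theta\in(0,1/2)$. For $a_n=p_n$ we have $\psi(t)=t\log\big(\theta^{1/t}+(1-\theta)^{1/t}\big)$. Put $w=\theta^{1/t}/\big(\theta^{1/t}+(1-\theta)^{1/t}\big)$, which ranges over $(0,1/2)$. Differentiation gives $\psi'(t)=h(w)$, where $h$ is the binary entropy function. By eq.~\eqref{eq:locate}, the maximal term has rank $2^{nh(w)+o(n)}$, and
\[
J(h(w))=t\psi'(t)-\psi(t)=-w\log\theta-(1-w)\log(1-\theta).
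\]
This is the cross-entropy formula that \cite{SMD} derives from \cite{Beirami}.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have proved the decision function theorem of \cite{SMD} for random codebooks, under its original assumptions and with its exact rates of convergence. One count expresses the posterior odds through two non-increasing sequences, and one lemma finds the exponent of each. The terms $y+I^N(y)$ and $\inf_{x\ge y}I^N(x)$ in $\Delta$ are the same one-sided transform, taken of $\Lambda(t-1)$ and of $\Lambda(t)$.

The proof uses only the growth rates of the ranks. The ranks therefore need not be powers of two, and their rates may coincide. At $\Delta=0$, eq.~\eqref{eq:odds} says that the odds are $2^{o(n)}$, but it does not determine the limit of $S_n$.

\end{document}
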